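# A SHORT PROOF OF PLATZMAN'S FIXED POINT THEOREM FOR FINITE PROBABILISTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite probabilistic system (FPS) is a partially observed control model with finitely many states, inputs and outputs. Platzman showed that, under a reachability condition and a detectability condition, damped value iteration for an FPS converges uniformly to a convex solution of the average-reward optimality equation, with an explicit bound on its span.

We give a short, self-contained proof of the whole theorem, under the same two conditions and with the same constant. It rests on one inequality, which compares the largest value of a value function with its smallest slope along unnormalized state distributions. No stability theory for the state estimator is needed. The proof also shows that Platzman's bound on the span is a Lipschitz constant for the solution.

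## I. INTRODUCTION

Undiscounted control under partial observation is usually approached by showing that the value functions, taken modulo constants, have bounded span. Platzman's theorem [10, Theorem (5.2)] asserts more: the solution of the optimality equation is continuous, and an explicit iteration converges to it uniformly. These conclusions require compactness, which a bound on the span does not supply.

Consider, for example, the following functions of a distribution $\pi$ on two states:

$$v_k(\pi)=\max(0,\;1-k\pi_1),\qquad k=1,2,\dots$$

Each is convex and has span 1, yet no subsequence converges uniformly. The development in [10] approaches this boundary behavior through the state estimator. It introduces a metric in which the estimator contracts, and another in which bounded convex functions are Lipschitz. The simplex is compact in neither.

The defect in the example is easy to see on unnormalized distributions. There $v_k$ becomes $\max(0,\,x_2-(k-1)x_1)$, and adding mass can lower its value at rate $k-1$. We therefore replace the span, which is the largest value minus the smallest *value*, by the **width**, which is the largest value minus the smallest *slope*.

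The two hypotheses act on the width in turn. Reachability uses the largest value to raise the smallest value. Detectability then uses the smallest value to raise the smallest slope. The resulting inequality gives boundedness, equicontinuity and Platzman's constant together.

The argument is arranged as follows.

- **Problem Formulation:** the model and the performance indices.
- **State Estimation:** detectability, and the one matrix inequality drawn from it.
- **Dynamic Programming Formulation:** the operators and the width.
- **Fixed Point Theorem:** the width inequality and the convergence proof.
- **Optimal Controller:** the consequences for the control problem.

The only outside results used are the Arzelà–Ascoli theorem and the contraction mapping principle.

## II. PROBLEM FORMULATION

### a) The plant model

**(2.1) Definition.** An FPS consists of finite nonempty sets $U$ (inputs), $Y$ (outputs) and $S=\{1,\dots,N\}$ (states), and nonnegative $N\times N$ matrices $P(y|u)$ such that each $P(u)=\sum_y P(y|u)$ is stochastic.

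In state $i$ and under input $u$, the system moves to state $j$ and emits $y$ with probability $P_{ij}(y|u)$. It then earns the reward $R(i,u,y,j)$.

Let $X$ be the cone of nonnegative row $N$-vectors, ordered entrywise, and let $\nu$ be the column of ones. Put $\Pi=\{x\in X: x\nu=1\}$. The vertices of $\Pi$ are $e^1,\dots,e^N$.

### b) Strategies

For a string $z=(u_1,y_1)\cdots(u_n,y_n)$, put $P(z)=P(y_1|u_1)\cdots P(y_n|u_n)$. The empty string gives the identity $I$.

A strategy $\gamma$ assigns an input $\gamma[z]$ to every string $z$. Let $Z_n(\gamma)$ be the set of strings of length $n$ in which each input is the one that $\gamma$ assigns to the preceding string. If the initial distribution is $\pi$, the history $z(n)$ at time $n$ equals $z\in Z_n(\gamma)$ with probability $\pi P(z)\nu$.

### c) The performance indices

Let $r(k)$ be the reward earned at step $k$. For $K\ge1$ and $0\le\beta<1$, put

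$$g(K)=K^{-1}\sum_{k<K}r(k),\qquad \tilde g(\beta)=(1-\beta)\sum_{k\ge0}\beta^k r(k).$$

The expected one-step reward is the column $q(u)$ with entries $q_i(u)=\sum_{y,j}P_{ij}(y|u)R(i,u,y,j)$. Let $Q_{\max}$ and $Q_{\min}$ be the largest and smallest of all the $q_i(u)$, and put $Q=Q_{\max}-Q_{\min}$.

### d) Bibliographic notes

The model, the two conditions and Theorem (5.2)(i)–(v) are Platzman's. His paper [10] states them without proof and refers to the dissertation [9] and to the article later published as [11]. We have not had those two texts at hand, so our comparison is with the development set out in [10].

The closest later work is that of Hsu, Chuang and Arapostathis [6] and of Hsu [5]. They bound the span of the discounted values under accessibility conditions and let the discount tend to one. Hsu's short proof uses concavity and the entrywise order to obtain a recursion for the span, similar in form to (5.3)(b) below. Its conclusion is a bounded concave solution, without an assertion of continuity or of convergence of value iteration. Demirci, Kara and Yüksel [3] obtain a Lipschitz solution under a different hypothesis, which makes the filter a Wasserstein contraction.

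Several ingredients below are known. Convexity of the value functions goes back to Åström [2], and their representation by finitely many vectors to Smallwood and Sondik [13]. The homogeneous extension is standard; see [8]. Normalized iteration is due to White [14], and damping to Schweitzer [12].

Once compactness is available, convergence of the damped iteration is a case of Ishikawa's theorem [7]; see [1] for this use of it. We include a direct proof, by a cluster-point argument of the kind used by Edelstein [4]. The contribution of this note is the width inequality (5.3) and the reduction of the theorem to it.

## III. THE STATE ESTIMATOR

### a) The unnormalized estimator

After a history $z$ of positive probability, the conditional distribution of the state is

$$T(\pi,z)=\pi P(z)/\pi P(z)\nu .$$

We work with the numerator, which is linear in $\pi$.

### b) The condition on observation dynamics

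Let $P\neq0$ be a nonnegative matrix, and let $p^i$ denote its nonzero rows, each rescaled to sum to one. Define $a[P]\in[0,1]$ by

$$1-a[P]=\max\{b:\ p^j\ge b\,p^i\ \text{ for all such } i,j\}.\tag{3.1}$$

This is the coefficient of [10, (3.17)–(3.18)], with the definitions written out. It is unchanged when $P$ is multiplied by a positive number. Put $a[0]=0$.

**(3.2) Condition (detectability).** For some $a<1$ and some positive integer $\zeta$, the bound $E_{\pi,\gamma}\{a[P(z(\zeta))]\}\le a$ holds for all $\pi$ and $\gamma$. Equivalently,

$$\sum_{z\in Z_\zeta(\gamma)}\bigl(1-a[P(z)]\bigr)\,\pi P(z)\nu\ \ge\ 1-a .$$

**(3.3) Lemma.** If $\pi\in\Pi$, $x\in X$ and $xP\ne0$, then

$$\pi P\ \ge\ t\,xP,\qquad\text{where}\quad t=(1-a[P])\,\frac{\pi P\nu}{xP\nu}.$$

*Proof.* This is trivial if $\pi P=0$. Otherwise $\pi P/\pi P\nu$ and $xP/xP\nu$ are both convex combinations of the $p^i$. Average the inequalities $p^j\ge(1-a[P])p^i$ over $j$ with the first set of weights and over $i$ with the second. ∎

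## IV. DYNAMIC PROGRAMMING FORMULATION

### a) The operators

Let $V$ be the space of continuous real functions on $\Pi$, let $\theta$ be its zero element, and put $\bar V=\{v\in V: v(e^N)=0\}$. The symbols $\max v$ and $\min v$ always refer to $\Pi$. The span of $v$ is $|v|=\max v-\min v$.

Extend each $v\in V$ continuously to $X$ by setting $v(t\pi)=t\,v(\pi)$ for $t\ge0$. A constant $c$ thus extends to $c\,x\nu$. If $v$ is convex on $\Pi$, its extension is convex and subadditive on $X$.

The dynamic programming operator $f:V\to V$ of [10] now reads

$$[fv](x)=\max_{u}\Bigl\{xq(u)+\sum_y v\bigl(xP(y|u)\bigr)\Bigr\}.\tag{4.1}$$

For $0\le\beta<1$ and $0<\lambda<1$, its discounted, normalized and damped versions are

$$\tilde f_\beta v=f(\beta v),\qquad \bar fv=fv-[fv](e^N),\qquad \bar f_\lambda v=\lambda\bar fv+(1-\lambda)v .$$

The operator $f$ preserves convexity, preserves order, and satisfies $f(v+c)=fv+c$ for constants $c$. The last two properties give

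$$\min(v-w)\ \le\ fv-fw\ \le\ \max(v-w).\tag{4.2}$$

Hence $\tilde f_\beta$ is an order-preserving contraction in the uniform norm. Its fixed point is denoted $\tilde v^*_\beta$.

A strategy consists of a first input and an arbitrary continuation after each first output. Induction on $n$ therefore gives

$$[f^nv](x)=\max_\gamma\Bigl\{xq_n^\gamma+\sum_{z\in Z_n(\gamma)}v\bigl(xP(z)\bigr)\Bigr\}.\tag{4.3}$$

Here $q_n^\gamma=\sum_{k<n}\sum_{z\in Z_k(\gamma)}P(z)q(\gamma[z])$ is the column of expected $n$-step rewards. Its entries lie between $nQ_{\min}$ and $nQ_{\max}$.

### b) The width

**(4.4) Definition.** The *least slope* and the *width* of $v\in V$ are

$$\ell[v]=\inf_{x\in X,\ \pi\in\Pi}\{v(x+\pi)-v(x)\},\qquad W[v]=\max v-\ell[v].$$

Taking $x=0$ shows that $\ell[v]\le\min v$, so $|v|\le W[v]\le\infty$. Adding a constant to $v$ adds the same constant to $\ell[v]$ and leaves $W[v]$ unchanged. By homogeneity, $\ell[v]\ge0$ exactly when $v$ is nondecreasing on $X$.

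Write $\delta[\pi,\pi']=\frac12\sum_i|\pi_i-\pi_i'|$.

**(4.5) Lemma.** If $v$ is convex and has finite width, then

$$|v(\pi)-v(\pi')|\le W[v]\,\delta[\pi,\pi']\qquad\text{for all }\pi,\pi'\in\Pi .$$

*Proof.* We may assume $\ell[v]=0$, so that $v$ is nondecreasing and $\max v=W[v]$. Let $h$ be the positive part of $\pi-\pi'$. Then $\pi\le\pi'+h$ and $h\nu=\delta[\pi,\pi']$, whence

$$v(\pi)\le v(\pi'+h)\le v(\pi')+v(h)\le v(\pi')+W[v]\,\delta[\pi,\pi'].$$

The same holds with $\pi$ and $\pi'$ exchanged. ∎

## V. THE FIXED POINT THEOREM

**(5.1) Condition (reachability).** For some $\rho<1$ and some positive integer $\xi$, every $\pi\in\Pi$ and $j\in S$ admit inputs $u_1,\dots,u_\xi$ with

$$\pi P(u_1)\cdots P(u_\xi)\ \ge\ (1-\rho)\,e^j .$$

Put

$$\kappa=(1-\rho)(1-a)\in(0,1],\qquad C=\frac{(\xi+\zeta)\,Q}{\kappa}.$$

*Remark.* Our copy of [10] has an otherwise undefined $\tau$ in this constant, which we read as the detectability horizon $\zeta$. Taking $\xi$ and $\zeta$ positive loses nothing: either can be zero only when $N=1$, and then the theorem is trivial.

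**(5.2) Theorem.** Suppose that Conditions (3.2) and (5.1) hold, and let $0<\lambda<1$. Then $\bar f_\lambda^{\,k}\theta$ converges uniformly to some $v^*\in\bar V$, and:

(i) $\bar fv^*=v^*$;

(i′) equivalently, $fv^*=v^*+g$ for a constant $g$;

(ii) $v^*$ is convex;

(iii) $|v^*|\le C$;

(iv) for all $K\ge0$,
$$v^*+Kg-\max v^*\ \le\ f^K\theta\ \le\ v^*+Kg-\min v^*;$$

(v) for $0\le\beta<1$,
$$v^*+\frac g{1-\beta}-\max v^*\ \le\ \tilde v^*_\beta\ \le\ v^*+\frac g{1-\beta}-\min v^*;$$

(vi) $|v^*(\pi)-v^*(\pi')|\le C\,\delta[\pi,\pi']$ for all $\pi,\pi'\in\Pi$.

Part (vi) is additional to the statement in [10]. Both conditions are assumed for the rest of the paper.

### a) The width inequality

**(5.3) Lemma.** If $v$ is convex and has finite width, then

(a) $W[f^nv]\le W[v]+nQ$ for all $n\ge0$;

(b) $W[f^{\xi+\zeta}v]\le(1-\kappa)\,W[v]+(\xi+\zeta)Q$.

*Proof.* Adding constants to $R$ and to $v$ changes $f^nv$ only by a constant. So assume $Q_{\min}=0$ and $\ell[v]=0$. Then $v$ is nondecreasing and $\max v=W[v]$. By (4.3), $f^nv$ is nondecreasing and

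$$\max f^nv\le W[v]+nQ .\tag{5.4}$$

This proves (a). For (b), put $w=f^\xi v$ and $\mu=(1-\rho)W[v]\ge0$.

*Reachability gives $\min w\ge\mu$.* The convex function $v$ attains its maximum at a vertex $e^j$. Given $\pi$, use in (4.3) the inputs supplied by (5.1), whatever the outputs. Since $v$ is subadditive and nondecreasing,

$$w(\pi)\ \ge\sum_{y_1,\dots,y_\xi}v\bigl(\pi P(y_1|u_1)\cdots P(y_\xi|u_\xi)\bigr)\ \ge\ v\bigl(\pi P(u_1)\cdots P(u_\xi)\bigr)\ \ge\ (1-\rho)\,v(e^j)=\mu .$$

*Detectability gives $\ell[f^\zeta w]\ge(1-a)\mu$.* Fix $x\in X$ and $\pi\in\Pi$. We claim that, for every nonnegative matrix $P$,

$$w(xP+\pi P)-w(xP)\ \ge\ \mu\,(1-a[P])\,\pi P\nu .\tag{5.5}$$

If $xP=0$, the left side is $w(\pi P)\ge\mu\,\pi P\nu$. Otherwise (3.3) gives $xP+\pi P\ge(1+t)\,xP$. As $w$ is nondecreasing and homogeneous, the left side is then at least $t\,w(xP)\ge t\mu\,xP\nu$, which is the right side.

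Now take a strategy $\gamma$ that attains the maximum in (4.3) for $[f^\zeta w](x)$, and use the same strategy at $x+\pi$. Since $\pi q^\gamma_\zeta\ge0$, (5.5) and (3.2) yield

$$[f^\zeta w](x+\pi)-[f^\zeta w](x)\ \ge\ \mu\sum_{z\in Z_\zeta(\gamma)}\bigl(1-a[P(z)]\bigr)\,\pi P(z)\nu\ \ge\ (1-a)\mu .$$

Thus $\ell[f^{\xi+\zeta}v]\ge\kappa W[v]$. Subtracting this from (5.4), with $n=\xi+\zeta$, proves (b). ∎

**(5.6) Corollary.** $W[f^k\theta]\le C$ for all $k\ge0$.

*Proof.* For $k<\xi+\zeta$, use (a) and $W[\theta]=0$. Since $(1-\kappa)C+(\xi+\zeta)Q=C$, part (b) carries the bound from $k$ to $k+\xi+\zeta$. ∎

### b) The damped operator

Put $Fv=\lambda fv+(1-\lambda)v$. Like $f$, this operator preserves convexity, commutes with adding constants, and satisfies (4.2).

**(5.7) Corollary.** There is a finite $L$ such that $W[F^k\theta]\le L$ for all $k\ge0$.

*Proof.* Form a new FPS by adding an output $*$, which announces a pause and earns no reward:

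$$P'(y|u)=\lambda P(y|u),\qquad P'(*|u)=(1-\lambda)I .$$

By (4.1), its dynamic programming operator is $F$. Since $P'(u)\ge\lambda P(u)$, it satisfies (5.1) with $1-\rho'=\lambda^\xi(1-\rho)$. In the sum in (3.2), keep only the strings without $*$, for which $P'(z)=\lambda^\zeta P(z)$. This shows that it satisfies (3.2) with $1-a'=\lambda^\zeta(1-a)$. Apply (5.6) to the new system. ∎

### c) Proof of the theorem

*A cluster point.* Put $v_k=F^k\theta$. By induction, $\bar f_\lambda^{\,k}\theta=v_k-v_k(e^N)$. By (5.7) and (4.5), these functions are uniformly bounded and share the Lipschitz constant $L$. The Arzelà–Ascoli theorem gives a subsequence, with indices $k_j$, that converges uniformly to some $v^*\in\bar V$.

The limit is convex, which is (ii). Also $W[v^*]\le L$, because the inequalities $v(\pi')-v(x+\pi)+v(x)\le L$, which express $W[v]\le L$, pass to the limit.

*The cluster point is a fixed point.* Write $d[v]=Fv-v$. Then $d[Fv]=(1-\lambda)d[v]+\lambda(fFv-fv)$, so (4.2) gives

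$$(1-\lambda)\,d[v]+\lambda\min d[v]\ \le\ d[Fv]\ \le\ (1-\lambda)\,d[v]+\lambda\max d[v].\tag{5.8}$$

Hence $\max d[v_k]$ decreases to a limit $M$, and $\min d[v_k]$ increases to a limit $m\le M$.

Put $d_n=d[F^nv^*]$. Since $F$ is continuous and commutes with adding constants, $d_n$ is the uniform limit of $d[v_{k_j+n}]$ as $j\to\infty$. Therefore $\max d_n=M$ and $\min d_n=m$ for every $n$. In the same way, $|F^nv^*|=\lim_j|v_{k_j+n}|\le L$.

By (5.8) and $\lambda<1$, a point at which $d_{n+1}=M$ also has $d_n=M$. The same holds for $m$. So if $\pi$ maximizes $d_n$ and $\pi'$ minimizes it, then $d_i(\pi)=M$ and $d_i(\pi')=m$ for all $i\le n$. Summing over $i<n$ gives

$$n(M-m)=[F^nv^*-v^*](\pi)-[F^nv^*-v^*](\pi')\ \le\ 2L .$$

As $n$ is arbitrary, $M=m$. Thus $Fv^*=v^*+M$, which is (i′) with $g=M/\lambda$. Since $v^*(e^N)=0$, (i′) is equivalent to (i).

*The whole sequence converges.* By (4.2) for $F$,

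$$|v_{k+1}-v^*|=|Fv_k-Fv^*|\le|v_k-v^*| .$$

These spans tend to zero along $k_j$, and hence along all $k$. The function $\bar f_\lambda^{\,k}\theta-v^*$ has span $|v_k-v^*|$ and vanishes at $e^N$, so it tends to zero uniformly.

*Parts (iii) and (vi).* By (i′), $f^{\xi+\zeta}v^*$ differs from $v^*$ by a constant. So (5.3)(b) gives

$$W[v^*]\le(1-\kappa)W[v^*]+(\xi+\zeta)Q .$$

Since $W[v^*]$ is finite, $W[v^*]\le C$. This implies (iii) and, by (4.5), also (vi).

*Part (iv).* Apply $f^K$ to the inequalities $v^*-\max v^*\le\theta\le v^*-\min v^*$.

*Part (v).* Put $c=g/(1-\beta)$ and $w=v^*-\max v^*$. Since $w\le0$, we have $\beta w\ge w$, and so

$$\tilde f_\beta(w+c)=f(\beta w)+\beta c\ \ge\ fw+\beta c=w+c .$$

Iterating $\tilde f_\beta$ gives $\tilde v^*_\beta\ge w+c$. For $w=v^*-\min v^*\ge0$, these inequalities are reversed. ∎

## VI. CONSTRUCTION OF AN OPTIMAL CONTROLLER

Let $\gamma^\pi$ choose, after each history $z$ of positive probability, an input that attains the maximum in (4.1) for $[fv^*](T(\pi,z))$. Ties are broken in a fixed order, so that this is a stationary policy on the state estimate.

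**(6.1) Corollary.** Under Conditions (3.2) and (5.1), for all $\pi$ and $\gamma$,

$$E_{\pi,\gamma}\{g(K)\}\le g+C/K,\qquad E_{\pi,\gamma}\{\tilde g(\beta)\}\le g+(1-\beta)C .$$

For $\gamma=\gamma^\pi$, the two expectations are within $C/K$ and $(1-\beta)C$ of $g$, respectively.

*Proof.* Put $b_k=E_{\pi,\gamma}\{v^*(T(\pi,z(k)))\}$. By (i′),

$$E_{\pi,\gamma}\{r(k)\}\le g+b_k-b_{k+1},$$

with equality for $\gamma^\pi$. By (iii), all the $b_k$ lie in an interval of length $C$. Hence

$$\sum_{k<K}(b_k-b_{k+1})=b_0-b_K\qquad\text{and}\qquad\sum_{k\ge0}\beta^k(b_k-b_{k+1})=b_0-(1-\beta)\sum_{k\ge0}\beta^kb_{k+1}$$

both have absolute value at most $C$. ∎

Letting $K\to\infty$ and $\beta\uparrow1$ recovers the optimality statements (2.8)–(2.10) of [10].

## VII. CONCLUSIONS

For a reachable and detectable FPS, Platzman's fixed point theorem follows from a single recursion for the width. Because the width dominates both the span and the Lipschitz constant, all compactness arguments take place in the ordinary topology of the simplex. Detectability is used only through (5.5), over one block of $\zeta$ steps.

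Like the original statement, Theorem (5.2) gives no rate of convergence for the damped iteration. The separate results of [10] on estimator stability and finite-memory controllers are neither used nor reproved here.
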